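\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{result}{Result}
\def\RR{\mathbb{R}}
\def\cS{\mathcal{S}}
\def\id{\mathrm{id}}
\def\sumin{\sum_{i=1}^n}
\def\sumjm{\sum_{j=1}^m}

\title[Instability of a sum form functional equation]{Instability of a sum form functional equation on a closed domain, with sharp error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Nath and Singh solved the functional equation
\[
\sumin\sumjm h(p_iq_j)=\sumin h(p_i)+\sumjm k_j(q_j)+\lambda\sumin h(p_i)\sumjm k_j(q_j)
\]
for complete probability distributions of fixed lengths $n\ge3$, $m\ge3$, with zero probabilities allowed and $\lambda\ne0$. We show that it is not stable in the sense of Hyers and Ulam. Continuous mappings can satisfy it within any given $\varepsilon>0$ while $h$ is arbitrarily far from every exact solution. When $\mu=h(1)+(n-1)h(0)$ is prescribed, the largest possible distance has order
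\[
\varepsilon+\sqrt{|\mu+\lambda^{-1}|\,\varepsilon/(nm\log n)}.
\]
The information measure $\sum h(p_i)$, on the other hand, is stable, and its best stability constant has order $1+\log n/\log m$. Both orders are exact up to absolute factors, and no regularity is assumed.
\end{abstract}

\maketitle

\section{Introduction}

Write $I=[0,1]$, and let $\Gamma_k$ be the set of all $P=(p_1,\ldots,p_k)\in I^k$ with $p_1+\cdots+p_k=1$. The product of $P\in\Gamma_k$ and $Q\in\Gamma_l$ is $P*Q=(p_iq_j)\in\Gamma_{kl}$. In any $\Gamma_k$ with $k\ge r$, let $U_r$ be the distribution whose first $r$ entries equal $1/r$. For $w:I\to\RR$, put
\[
w[P]=\sum_i w(p_i),\qquad \|w\|_k=\sup_{P\in\Gamma_k}|w[P]|,\qquad \|w\|_\infty=\sup_{p\in I}|w(p)|.
\]
These suprema may be infinite. Logarithms are natural, and $\id(p)=p$.

We call $A:\RR\to\RR$ \emph{additive} if $A(x+y)=A(x)+A(y)$ identically. The letters $b$, $b_1$ always stand for additive mappings that vanish at $1$, so that $b[P]=0$ for every $P$. A mapping on $I$ is \emph{affine} if it is an additive mapping plus a constant; it need not be continuous. We call $M:I\to\RR$ \emph{multiplicative} if $M(0)=0$, $M(1)=1$ and $M(pq)=M(p)M(q)$ on $I\times I$. Examples are $M_\alpha(p)=p^\alpha$ for $0\le\alpha\le\infty$, where $0^\alpha=0$, $1^\alpha=1$, and $p^\infty=0$ for $p<1$.

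Throughout, $n\ge3$ and $m\ge3$ are integers, and $\lambda\ne0$. Nath and Singh \cite{NS} found all mappings $h,k_1,\ldots,k_m:I\to\RR$ such that
\begin{equation}
\sumin\sumjm h(p_iq_j)=\sumin h(p_i)+\sumjm k_j(q_j)+\lambda\sumin h(p_i)\sumjm k_j(q_j)
\tag{1.1}
\end{equation}
on $\Gamma_n\times\Gamma_m$. The case $k_j=h$, which is used to characterize the entropies of degree $\alpha$, had been solved by Losonczi and Maksa \cite{LM}. The substitution
\begin{equation}
f=\id+\lambda h,\qquad g_j=\id+\lambda k_j
\tag{1.2}
\end{equation}
turns (1.1) into
\begin{equation}
\sumin\sumjm f(p_iq_j)=\sumin f(p_i)\sumjm g_j(q_j).
\tag{1.3}
\end{equation}
In \cite{NS}, this is in turn reduced to
\begin{equation}
\sumin\sumjm\varphi(p_iq_j)=\sumin\varphi(p_i)\Big(\sumjm\varphi(q_j)+m(n-1)\varphi(0)\Big).
\tag{1.4}
\end{equation}

An \emph{$\varepsilon$-solution} of one of these equations is a system of mappings for which the two sides differ by at most $\varepsilon$ on all of $\Gamma_n\times\Gamma_m$. Maksa \cite{Ma} proved the stability of the equation $\sum w(p_i)=\text{const}$ and studied $\varepsilon$-solutions of (1.3) with $g_j=f$. Kocsis and Maksa \cite{KM} and Kocsis \cite{Ko} treated related equations with prescribed multiplicative weights. For equations involving two distributions, this line of work describes an approximate solution up to a bounded summand. We know of no earlier determination of the best bound for that summand.

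Our purpose is to find how far the theorems of \cite{NS} extend to $\varepsilon$-solutions. Let $\cS$ be the set of all $f_0$ that satisfy (1.3) exactly for some $g_1,\ldots,g_m$. The cases in \cite{NS} are separated by the value of
\begin{equation}
c(f)=f(1)+(n-1)f(0),
\tag{1.5}
\end{equation}
and the same quantity governs stability. For $\varepsilon>0$ and $c\in\RR$, define
\[
\omega_\infty(\varepsilon,c)=\sup_f\inf_{f_0\in\cS}\|f-f_0\|_\infty,\qquad
\omega_\Sigma(\varepsilon,c)=\sup_f\inf_{f_0\in\cS}\|f-f_0\|_n,
\]
where $(f,g_1,\ldots,g_m)$ runs over the $\varepsilon$-solutions of (1.3) with $c(f)=c$. We prove that
\begin{gather}
\omega_\infty(\varepsilon,c)\asymp\varepsilon+\sqrt{\frac{|c|\,\varepsilon}{nm\log n}},
\tag{1.6}\\
\omega_\Sigma(\varepsilon,c)\asymp\Big(1+\frac{\log n}{\log m}\Big)\varepsilon.
\tag{1.7}
\end{gather}
Here $\asymp$ means that the ratio of the two sides lies between two positive absolute constants. Likewise, $C$ denotes a positive absolute constant, which may change from line to line. In particular, none of these constants depends on $n$, $m$, $c$ or $\lambda$.

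Since $c$ is unrestricted, (1.6) shows that neither (1.3) nor (1.1) is Hyers--Ulam stable. The cause lies in one step of \cite{NS}, the proof that a solution which is not affine must vanish at $0$. The affine solutions and the solutions $cp^\alpha$ meet at $f(p)=cp$. If one moves away from this point along both families at once, the error in the equation is only of second order. By (1.7), this effect is not seen in the sums $f[P]$. They lose a logarithmic factor for a different reason, and the example showing this adapts the functions $p\,\psi(\log(1/p))$, with $\psi$ Lipschitz, of Kalton and Peck \cite{KP}.

The matching upper bounds rest on the inequality
\begin{equation}
|u(pq)-u(p)v(q)|\le\eta\,\max(p,1/n)\max(q,1/m)\qquad(p,q\in I),
\tag{1.8}
\end{equation}
which is studied in Section 3. Section 4 contains the examples and the proofs of (1.6) and (1.7). Sections 5 and 6 give the sharp orders for (1.4), when $\varepsilon\le1$, and for (1.1). As in \cite{NS}, the cases $n=2$, $m=2$ and $\lambda=0$ are not considered.

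\section{Some preliminary results}

Three known results will be used.

\begin{result}[\cite{Hy}]
If $w:\RR\to\RR$ and $|w(x+y)-w(x)-w(y)|\le\delta$ for all $x,y$, then $|w-A|\le\delta$ on $\RR$ for some additive $A$.
\end{result}

\begin{result}[{\cite[Theorem 2]{NS}}]
For any $n,m\ge3$, every $f_0\in\cS$ is affine or has the form
\begin{equation}
f_0=aM+b,
\tag{2.1}
\end{equation}
where $a\ne0$ is a constant and $M$ is multiplicative.
\end{result}

\begin{result}[{\cite[Theorem 1]{NS}}]
For any $n,m\ge3$, every solution of (1.4) is affine or has the form $M+b$ with $M$ multiplicative.
\end{result}

Conversely, (2.1) belongs to $\cS$ for every real $a$, with $g_j=M$. Every affine $f_0$ with $c(f_0)\ne0$ also belongs to $\cS$, with suitable constant $g_j$. Every $M+b$ solves (1.4).

A multiplicative mapping is nonnegative, because $M(p)=M(\sqrt p)^2$. Hence it is bounded if $\|M\|_k<\infty$ for some $k\ge3$. A bounded $M$ is at most $1$, so it is nondecreasing, and it therefore equals some $M_\alpha$ with $0\le\alpha\le\infty$.

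The first lemma is a weighted form of a theorem of Maksa \cite{Ma}. The weight is what keeps our constants independent of $n$ and $m$.

\begin{lemma}
Let $k\ge3$ and $w:I\to\RR$, with $w(0)=0$ and $\|w\|_k\le\delta<\infty$. Then there is an additive $b$ with $b(1)=0$ such that
\begin{equation}
|w(p)-b(p)|\le12\,\delta\max(p,1/k)\qquad(p\in I).
\tag{2.2}
\end{equation}
In particular, $\|w\|_l\le12\,l\delta$ for every $l$. If $w$ is bounded, then \emph{(2.2)} holds with $b=0$.
\end{lemma}

\begin{proof}
We have $|w(1)|\le\delta$. Let $x,y\ge0$ and $x+y\le1$. Comparing the distributions $(x,y,1-x-y,0,\ldots,0)$ and $(x+y,0,1-x-y,0,\ldots,0)$ gives
\[
|w(x+y)-w(x)-w(y)|\le2\delta.
\]
The mapping $w_1=w-w(1)\,\id$ satisfies the same inequality and vanishes at $0$ and $1$. Extend it to $\RR$ with period $1$. If $x,y\in I$ and $x+y>1$, apply the inequality to the pairs $(x+y-1,1-y)$ and $(y,1-y)$. This shows that $|w_1(x+y)-w_1(x)-w_1(y)|\le4\delta$ for all real $x,y$.

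By Result 1, $w_1$ is within $4\delta$ of an additive mapping $b$. This mapping is bounded on the integers, so $b(1)=0$. If $w$ is bounded, then $b$ is bounded on $\RR$, so $b=0$.

Now $w_2=w-b$ satisfies $\|w_2\|_\infty\le5\delta$ and $\|w_2\|_k\le\delta$. For $p>0$, let $r=\min(\lfloor1/p\rfloor,k-1)$, so that $r\ge\frac12\min(1/p,k)$. The distribution with $r$ entries $p$, one entry $1-rp$ and zeros elsewhere gives $r|w_2(p)|\le6\delta$. This is enough for (2.2).
\end{proof}

The next two lemmas concern bounded approximate exponentials. For related results on Banach algebras, see Johnson \cite{Jo}.

\begin{lemma}
Let $0<\ell\le N<\infty$ and $\eta>0$. Let $x:[0,N]\to\RR$ be bounded, let $y:[0,\ell]\to\RR$, and suppose that
\begin{equation}
|x(s+t)-x(s)y(t)|\le\eta
\tag{2.3}
\end{equation}
for $0\le t\le\ell$ and $0\le s\le N-t$. Then $|x-E|\le C\eta N/\ell$ on $[0,N]$, where $E$ has one of the forms
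\begin{equation}
ae^{\tau s},\qquad a\mathbf 1_{\{0\}}(s),\qquad a\mathbf 1_{\{N\}}(s)\qquad(a,\tau\in\RR).
\tag{2.4}
\end{equation}
\end{lemma}

\begin{proof}
Put $\kappa=N/\ell\ge1$. If $\sup|x|\le200\kappa\eta$, take $E=0$. Otherwise, rescale $x$ and $\eta$ so that $\sup|x|=1$ and $\kappa\eta<1/200$.

Call $t\in[0,\ell]$ \emph{good} if $1/2<|y(t)|<2$, and \emph{bad} otherwise. The point $0$ is good, since $|y(0)-1|\le\eta$. Let $T$ be the supremum of those $t\in[0,\ell]$ for which all points of $[0,t]$ are good.

We shall iterate with a step $t_0>0$ that is bad or equal to $\ell$. Put $\theta=y(t_0)$. If a mapping $z$ satisfies $|z(s+t_0)-\theta z(s)|\le\eta$ on $[0,N-t_0]$, then, for integers $k\ge0$ and $0\le s\le N-kt_0$,
\begin{equation}
\begin{aligned}
|z(s+kt_0)-\theta^kz(s)|&\le2\kappa\eta&&\text{if }|\theta|\le1,\\
|z(s)-\theta^{-k}z(s+kt_0)|&\le2\kappa\eta&&\text{if }|\theta|>1.
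\end{aligned}
\tag{2.5}
\end{equation}
Indeed, for bad $t_0$ the errors are bounded by a geometric series of ratio $1/2$. For $t_0=\ell$ there are $k\le\kappa$ errors, each at most $\eta$.

\medskip
Case 1. $T=0$.

There is a sequence of bad points $t_0>0$ tending to $0$. Suppose that $|y(t_0)|\le1/2$ along a subsequence. Then (2.5) gives $|x(s)|\le2^{-\lfloor s/t_0\rfloor}+2\kappa\eta$. Hence $|x(s)|\le2\kappa\eta$ for all $s>0$, and we take $E=x(0)\mathbf 1_{\{0\}}$. Otherwise $|y(t_0)|\ge2$ along a subsequence, and the second line of (2.5) shows in the same way that $E=x(N)\mathbf 1_{\{N\}}$ works.

\medskip
Case 2. $T>0$.

If $T=\ell$, put $t_0=\ell$. If $T<\ell$, choose a bad point $t_0$ with $T\le t_0<2T$. In both situations, all points of $[0,t_0/2]$ are good. Thus (2.3) gives
\[
|x(s')|\ge\tfrac12|x(s)|-\eta\qquad\text{whenever }|s-s'|\le t_0/2.
\]
Choose an interval $J=[s_1,s_1+t_0]\subset[0,N]$ containing a point where $|x|\ge1/2$. Two applications of the last inequality give $|x|\ge1/10$ on $J$. For $0\le t\le t_0$, we also have
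\[
|x(s_1+t)-x(s_1)y(t/2)^2|\le3\eta<\tfrac1{40}\le|x(s_1)|\,y(t/2)^2.
\]
So $x$ has constant sign on $J$, and we may take this sign to be positive.

By (2.3) with $s=s_1$, we get $1/11\le y\le11$ on $[0,t_0]$. For $t,t'\ge0$ with $t+t'\le t_0$, expanding $x(s_1+t+t')$ in two ways gives
\[
x(s_1)\,|y(t+t')-y(t)y(t')|\le13\eta.
\]
Hence $L=\log y$ is bounded on $[0,t_0]$ and satisfies $|L(t+t')-L(t)-L(t')|\le C\eta$ there. In particular, $|L(0)|\le C\eta$. Apply Lemma 1, with $k=3$, to
\[
w(p)=L(t_0p)-pL(t_0)-(1-p)L(0).
\]
With $\tau=L(t_0)/t_0$, we obtain $|L(t)-\tau t|\le C\eta$ on $[0,t_0]$. Both $L(t)$ and $\tau t$ are at most $\log11$, so $|y(t)-e^{\tau t}|\le C\eta$.

Put $E(s)=x(s_1)e^{\tau(s-s_1)}$ and $z=x-E$. Then $|z|\le C\eta$ on $J$. Since $e^{\tau t_0}=\theta$, the estimates (2.5) hold for both $x$ and $z$. Write an arbitrary $s\in[0,N]$ as $s'\pm kt_0$ with $s'\in J$ and $k\ge0$, and let $\sigma=\min(\theta,1/\theta)^k$. By (2.5), either
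\[
|z(s)-\sigma z(s')|\le2\kappa\eta,
\]
or else both
\[
|z(s')-\sigma z(s)|\le2\kappa\eta\quad\text{and}\quad|x(s')-\sigma x(s)|\le2\kappa\eta.
\]
In the second alternative, $x(s')\ge1/10$ and $|x(s)|\le1$ force $\sigma\ge9/100$. So $|z(s)|\le C\kappa\eta$ in both alternatives.
\end{proof}

\begin{lemma}
Let $x,y:[0,\infty)\to\RR$, with $x$ bounded, satisfy \emph{(2.3)} for all $s,t\ge0$. Then there are $a\in\RR$ and $\alpha\in[0,\infty]$ such that $|x(s)-ae^{-\alpha s}|\le C\eta$ for all $s\ge0$. For $\alpha=\infty$, the function $e^{-\alpha s}$ means $\mathbf 1_{\{0\}}(s)$.
\end{lemma}

\begin{proof}
Lemma 2 with $\ell=N=1,2,\ldots$ gives functions $E_N$ with $|x-E_N|\le C\eta$ on $[0,N]$. They are bounded there by a number $B$ independent of $N$. After passing to a subsequence, $E_N(0)\to a$ and one of two things happens.

Either $E_N(s)=E_N(0)e^{-\alpha_Ns}$ with $\alpha_N\to\alpha$ in $[0,\infty]$, and then $E_N(s)\to ae^{-\alpha s}$ for each $s$. Or each $E_N$ is, up to sign, nonnegative, nondecreasing and convex. Then $|E_N(s)-E_N(0)|\le Bs/N$, so $E_N(s)\to a$ and we take $\alpha=0$.
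\end{proof}

\section{The functional inequality (1.8)}

The estimate below is uniform in the exponent $\alpha$, including exponents close to $0$ or $1$.

\begin{theorem}
Let $3\le m\le n$ and $\eta>0$. Suppose that $u,v:I\to\RR$ satisfy \emph{(1.8)}, that $u$ is bounded and that $u(0)=0$. Then there are $a\in\RR$ and $\alpha\in[0,\infty]$ such that
\begin{equation}
|u(p)-ap^\alpha|\le C\eta\,\frac{\log n}{\log m}\,\max(p,1/n)\qquad(p\in I).
\tag{3.1}
\end{equation}
\end{theorem}

\begin{proof}
Put $N=\log n$, $\ell=\log m$ and $\kappa=N/\ell$, and note that $1<\ell\le N$. Let
\[
x(s)=u(e^{-s}),\qquad y(t)=v(e^{-t}),\qquad W(s)=e^{-\min(s,N)},\qquad\theta=y(1).
\]
We need $|x(s)-ae^{-\alpha s}|\le C\kappa\eta W(s)$ for all $s\ge0$. By (1.8),
\begin{equation}
|x(s+1)-\theta x(s)|\le\eta W(s)\qquad(s\ge0).
\tag{3.2}
\end{equation}
According to the size of $\theta$, we approximate $x$ on one side of $N$ and use (3.2) to carry the estimate to the other side.

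\medskip
Case 1. $|\theta|\le1/2$.

By (1.8), Lemma 2 applies to $e^sx(s)$ and $e^ty(t)$. The family (2.4) is preserved by multiplication by $e^{-s}$. So some $E$ in this family satisfies
\begin{equation}
|x-E|\le C\kappa\eta W\quad\text{on }[0,N].
\tag{3.3}
\end{equation}
Together with (3.2) at $s=N-1$, this gives
\begin{equation}
|E(N)-\theta E(N-1)|\le C\kappa\eta e^{-N}.
\tag{3.4}
\end{equation}
If $|E|$ is nondecreasing, the left side of (3.4) is at least $|E(N)|/2$. Then $|E|\le C\kappa\eta e^{-N}$ on $[0,N]$, and (3.3) and (3.4) remain true with $E=0$. We may therefore assume that $E(s)=ae^{-\alpha s}$ with $0<\alpha\le\infty$, and we use this formula for all $s\ge0$.

The function $|E(s+1)-\theta E(s)|=|e^{-\alpha}-\theta|\,|E(s)|$ is nonincreasing. By (3.2) and (3.4), the difference $z=x-E$ satisfies
\[
|z(s+1)|\le\tfrac12|z(s)|+C\kappa\eta e^{-N}\qquad(s\ge N-1).
\]
On $[N-1,N]$ we have $|z|\le C\kappa\eta e^{-N}$ by (3.3). Summing a geometric series gives a bound of the same form on $[N,\infty)$.

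\medskip
Case 2. $|\theta|>1/2$.

By (1.8), Lemma 3 applies to $s\mapsto x(N+s)$ and $y$, with error $\eta e^{-N}$. Hence
\[
|x(N+s)-a_1e^{-\alpha s}|\le C\eta e^{-N}\qquad(s\ge0)
\]
for some $a_1\in\RR$ and $\alpha\in[0,\infty]$. Then (3.2) at $s=N$ gives
\begin{equation}
|a_1(e^{-\alpha}-\theta)|\le C\eta e^{-N}.
\tag{3.5}
\end{equation}
If $\alpha>1$, then $|e^{-\alpha}-\theta|\ge1/2-1/e$. In that event $|a_1|\le C\eta e^{-N}$, and we can replace both $a_1$ and $\alpha$ by $0$. So we may assume that $0\le\alpha\le1$.

For $s\ge0$, put $E(s)=a_1e^{-\alpha(s-N)}$ and $z=x-E$. The required bound already holds on $[N,\infty)$. For $0\le s\le N$, (3.5) gives
\[
|E(s+1)-\theta E(s)|\le C\eta e^{-N}e^{\alpha(N-s)}\le C\eta e^{-s}.
\]
Using (3.2) and $|\theta|>1/2$, we find that
\[
e^s|z(s)|\le\frac2e\,e^{s+1}|z(s+1)|+C\eta\qquad(0\le s\le N).
\]
On $[N,N+1]$ we have $e^s|z(s)|\le C\eta$. Since $2/e<1$, a bound of the same form follows on $[0,N]$.
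\end{proof}

\section{The functional equation (1.3)}

We begin with the examples and then show that they are extremal up to absolute factors. In this section, $G(Q)=\sumjm g_j(q_j)$ and
\[
\rho=\sqrt{\frac{|c|\,\varepsilon}{nm\log n}}.
\]

\begin{theorem}
Let $n,m\ge3$, $\varepsilon>0$ and $c\in\RR$. Then
\begin{equation}
\omega_\infty(\varepsilon,c)\ge\frac{\varepsilon+\rho}{14},\qquad
\omega_\Sigma(\varepsilon,c)\ge\frac{\varepsilon}{10}\Big(1+\frac{\log n}{\log m}\Big).
\tag{4.1}
\end{equation}
Both bounds remain true if only continuous $\varepsilon$-solutions are admitted.
\end{theorem}

\begin{proof}
\emph{First example.} For $c\ne0$, $\beta>0$ and $0<\tau\le1$, let
\begin{equation}
f(p)=cp^{1+\tau}+\beta(1-np),\qquad g_j(q)=q^{1+\tau}+\frac{n(m-1)\beta}{c}\,q.
\tag{4.2}
\end{equation}
Then $c(f)=c$. Write $S(P)=\sum_ip_i^{1+\tau}$, so that $n^{-\tau}\le S\le1$ on $\Gamma_n$. For $P\in\Gamma_n$ and $Q\in\Gamma_m$, we have $f[P]=cS(P)$ and
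\[
f[P*Q]=cS(P)S(Q)+n(m-1)\beta,\qquad G(Q)=S(Q)+\frac{n(m-1)\beta}{c}.
\]
Therefore
\begin{equation}
\big|f[P*Q]-f[P]G(Q)\big|=n(m-1)\beta\,(1-S(P))\le nm\,\beta\tau\log n.
\tag{4.3}
\end{equation}

A mapping of the form (2.1) vanishes at $0$, so its uniform distance from $f$ is at least $\beta$. An affine $f_0$ satisfies $f_0(0)+f_0(1)-2f_0(1/2)=0$, whereas
\[
|f(0)+f(1)-2f(1/2)|=|c|(1-2^{-\tau})\ge|c|\tau/2.
\]
So the distance from $f$ to any affine mapping is at least $|c|\tau/8$.

If $0<\rho\le|c|$, take $\beta=\rho$ and $\tau=\rho/|c|$. By (4.3) we have an $\varepsilon$-solution, and Result 2 gives $\omega_\infty(\varepsilon,c)\ge\rho/8$.

\medskip
\emph{Second example.} Let $r\ge3$ be an integer, let $K>0$, and put
\[
\psi(t)=\max\{0,\min(1,\,4t,\,4-4t)\}.
\]
Define $f(0)=0$ and
\begin{equation}
f(p)=cp+Kp\,\psi\Big(\frac{\log(1/p)}{\log r}\Big)\quad(0<p\le1),\qquad g_j=\id.
\tag{4.4}
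\end{equation}
Again $f$ is continuous and $c(f)=c$. The function $\psi$ takes values in $[0,1]$ and has Lipschitz constant $4$. Also $\sum_jq_j\log(1/q_j)\le\log m$. Hence
\[
\big|f[P*Q]-f[P]G(Q)\big|\le K\min\Big(1,\frac{4\log m}{\log r}\Big).
\]
We claim that
\begin{equation}
\|f-f_0\|_r\ge K/2\qquad\text{for every }f_0\in\cS.
\tag{4.5}
\end{equation}
Suppose that $\delta=\|f-f_0\|_r$ is finite, and consider $U_1,\ldots,U_r\in\Gamma_r$. If $f_0$ is affine, $f_0[U_k]$ does not depend on $k$. If $f_0$ has the form (2.1) with $a\ne0$, then $\|M\|_r<\infty$, so $M=M_\alpha$ and $f_0[U_k]=ak(1/k)^\alpha$. In both cases $f_0[U_k]$ is monotone in $k$.

Since $f[U_1]=f[U_r]=c$, it follows that $f_0[U_k]\le c+\delta$ for all $k\le r$. The interval $[r^{1/4},r^{3/4}]$ contains an integer $k$: it contains $2$ if $r=3$, and a power of $2$ if $r\ge4$. For this $k$ we have $f[U_k]=c+K$. So $K\le2\delta$, which is (4.5).

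Taking $r=n$ and $K=\varepsilon\max\{1,\log n/(4\log m)\}$ gives the second bound in (4.1). Taking $r=3$ and $K=\varepsilon$ gives $\omega_\infty(\varepsilon,c)\ge\varepsilon/6$.

Finally, if $0<\rho\le|c|$ fails, then either $\rho=0$ or $\rho<\rho^2/|c|\le\varepsilon$. So in every case $\omega_\infty(\varepsilon,c)\ge\max(\varepsilon/6,\rho/8)\ge(\varepsilon+\rho)/14$.
\end{proof}

\begin{theorem}
Let $n,m\ge3$ and $\varepsilon>0$, and let $(f,g_1,\ldots,g_m)$ be an $\varepsilon$-solution of \emph{(1.3)}. Then there are $a\in\RR$ and a multiplicative $M$ such that
\begin{equation}
\|f-aM\|_n\le C\Big(1+\frac{\log n}{\log m}\Big)\varepsilon.
\tag{4.6}
\end{equation}
Consequently, \emph{(1.7)} holds.
\end{theorem}

\begin{proof}
Put $c=c(f)$ and
\begin{equation}
u(p)=f(p)-f(0)(1-np),\qquad d=n(m-1)f(0),\qquad\gamma=G(U_1)-1.
\tag{4.7}
\end{equation}
Then $u(0)=0$, $u(1)=c$, and $u[P]=f[P]$ on $\Gamma_n$. The hypothesis reads
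\[
\big|u[P*Q]+d-u[P]G(Q)\big|\le\varepsilon\qquad(P\in\Gamma_n,\ Q\in\Gamma_m).
\]
The choice $Q=U_1$ gives
\begin{equation}
|d-\gamma u[P]|\le\varepsilon.
\tag{4.8}
\end{equation}
Subtracting, and writing $G_1=G-\gamma$, we obtain
\begin{equation}
\big|u[P*Q]-u[P]G_1(Q)\big|\le2\varepsilon.
\tag{4.9}
\end{equation}
For $P=U_1$ this becomes
\begin{equation}
|u[Q]-cG_1(Q)|\le2\varepsilon.
\tag{4.10}
\end{equation}
Since $u(0)=0$, these inequalities also apply to shorter distributions, filled up with zeros.

\medskip
Case 1. $\|u\|_n=\infty$.

Here we use a superstability argument of the kind found in \cite{Ba} and \cite{Ma}. Lemma 1 shows that $\|u\|_m=\infty$. By (4.10), $c\ne0$ and $G_1$ is unbounded. Fix $P,P'\in\Gamma_n$, and let $O(1)$ denote quantities that stay bounded as $Q$ ranges over $\Gamma_m$.

By (4.9) and (4.10), the mapping $w(q)=\sum_iu(p_iq)-u[P]u(q)/c$ has $\|w\|_m<\infty$. So $\|w\|_{nm}<\infty$ by Lemma 1. Evaluating at $P'*Q$ and using (4.9), we get
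\[
u[P*P'*Q]=c^{-1}u[P]\,u[P']\,G_1(Q)+O(1).
\]
Next, $w_Q(p)=\sum_ju(pq_j)-u(p)G_1(Q)$ has $\|w_Q\|_n\le2\varepsilon$. Lemma 1 gives $\|w_Q\|_{n^2}\le24n^2\varepsilon$ for every $Q$, so that
\[
u[P*P'*Q]=u[P*P']\,G_1(Q)+O(1).
\]
As $G_1$ is unbounded, $u[P*P']=u[P]u[P']/c$. This is (1.3) with $m=n$, for $u$ and $g_j=u/c$. The mapping $u$ is not affine, so Result 2 yields $u=cM+b$. Thus $\|f-cM\|_n=0$. For later use, note that (4.8) forces $\gamma=0$ and $|d|\le\varepsilon$ in this case.

\medskip
Case 2. $\|u\|_n<\infty$.

We prove that, whenever $3\le m'\le n'\le n$ and $m'\le m$, there are $a\in\RR$ and $\alpha\in[0,\infty]$ with
\begin{equation}
\|u-aM_\alpha\|_{n'}\le C\varepsilon\,\frac{\log n'}{\log m'}.
\tag{4.11}
\end{equation}
The choice $n'=n$, $m'=\min(n,m)$ then gives (4.6).

By Lemma 1, $u-b$ is bounded for some $b$. Subtracting $b$ changes none of the sums $u[\,\cdot\,]$, so in proving (4.11) we may assume that $u$ is bounded. If $\|u\|_{n'}=0$, take $a=0$. Otherwise choose $R=(r_i)\in\Gamma_{n'}$ with $|u[R]|\ge\|u\|_{n'}/2$, and put
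\[
v(q)=\frac1{u[R]}\sum_iu(r_iq).
\]
This mapping is bounded and $v(0)=0$. By (4.9), $|v[Q]-G_1(Q)|\le4\varepsilon/\|u\|_{n'}$. Hence
\[
\Big|\sum_i\sum_j\big(u(p_iq_j)-u(p_i)v(q_j)\big)\Big|\le6\varepsilon\qquad(P\in\Gamma_{n'},\ Q\in\Gamma_{m'}).
\]
For fixed $Q$, the bounded case of Lemma 1 gives
\[
\Big|\sum_j\big(u(pq_j)-u(p)v(q_j)\big)\Big|\le72\,\varepsilon\max(p,1/n').
\]
A second application, now for fixed $p$, gives (1.8) for $n',m'$ with $\eta=864\,\varepsilon$. Since $\sum_i\max(p_i,1/n')\le2$ on $\Gamma_{n'}$, Theorem 1 implies (4.11).
\end{proof}

\begin{theorem}
Let $n,m\ge3$ and $\varepsilon>0$, let $(f,g_1,\ldots,g_m)$ be an $\varepsilon$-solution of \emph{(1.3)}, and put $c=c(f)$.
\begin{enumerate}
\item[(i)] Some $f_0\in\cS$ satisfies $\|f-f_0\|_\infty\le C(\varepsilon+\rho)$. Consequently, \emph{(1.6)} holds.
\item[(ii)] Some $f_0\in\cS$ with $c(f_0)=c$ satisfies $\|f-f_0\|_\infty\le C(\varepsilon+\sqrt n\,\rho)$. If $f(0)=0$, this bound can be replaced by $C\varepsilon$.
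\item[(iii)] If $c\ne0$, the mapping $f_0$ of \emph{(ii)} is part of an exact solution $(f_0,g_1^0,\ldots,g_m^0)$ with
\[
|c|\,\|g_j-g_j^0\|_\infty\le62\big(\varepsilon+nm\|f-f_0\|_\infty\big)\qquad(j=1,\ldots,m).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We keep the notation (4.7) and first prove (i) and (ii). Observe that
\[
\|f-u\|_\infty\le n|f(0)|\le|d|.
\]
If $\|u\|_n=\infty$, Case 1 of the previous proof gives $u=cM+b$ and $|d|\le\varepsilon$, so $f_0=u$ works. Assume from now on that $\|u\|_n<\infty$, and put
\[
\xi=\|u-c\,\id\|_3,\qquad\Omega=\|u-c\,\id\|_n,\qquad\text{so that }\xi\le\Omega.
\]
Comparing (4.8) for a general $P$ with (4.8) for $P=U_1$, we obtain
\begin{equation}
|\gamma|\,\Omega\le2\varepsilon,\qquad|d|\le\varepsilon+|\gamma c|.
\tag{4.12}
\end{equation}

We use three candidates for $f_0$. By Lemma 1, there is $b_1$ such that the affine mapping $f_1(p)=cp+b_1(p)+f(0)(1-np)$ satisfies
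\begin{equation}
\|f-f_1\|_\infty\le12\,\xi,\qquad f_1(0)=f(0),\qquad f_1(1)=f(1).
\tag{4.13}
\end{equation}
Thus $c(f_1)=c$, and $f_1\in\cS$ if $c\ne0$.

By (4.11) with $n'=m'=3$ and Lemma 1, there are $a$, $M=M_\alpha$ and $b$ with $\|u-aM-b\|_\infty\le C\varepsilon$. Evaluation at $1$ gives $|c-a|\le C\varepsilon$, so we may take $a=c$. The mappings
\[
f_2=cM+b,\qquad f_3=(c-nf(0))M+b
\]
belong to $\cS$, and $c(f_2)=c$. Moreover,
\begin{equation}
\begin{aligned}
\|f-f_2\|_\infty&\le C\varepsilon+n|f(0)|,\\
\|f-f_3\|_\infty&\le C\varepsilon+|f(0)|+n|f(0)|\,\|M-\id\|_\infty.
\end{aligned}
\tag{4.14}
\end{equation}
The first line proves the last assertion of (ii).

\medskip
Case 1. $c=0$ or $\Omega>|c|/2$.

By (4.12), $|d|\le5\varepsilon$. So $\|f-f_2\|_\infty\le C\varepsilon$.

\medskip
Case 2. $c\ne0$ and $\Omega\le|c|/2$.

If $\xi\le40\varepsilon$, use $f_1$. Suppose that $\xi>40\varepsilon$. Write $X(P)=u[P]-c$. On $\Gamma_n$ we have $1/2\le u[P]/c\le3/2$, so (4.9) and (4.10) give
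\[
\Big|X(P*Q)-X(P)-\frac{u[P]}{c}X(Q)\Big|\le5\varepsilon.
\]
Choose $Q\in\Gamma_3$ with $|X(Q)|\ge\xi/2$. Then, for every $P\in\Gamma_n$, the increment $X(P*Q)-X(P)$ has the sign of $X(Q)$ and modulus at least $\xi/4-5\varepsilon\ge\xi/8$. Start from the one-point distribution, where $X=0$, and multiply by $Q$ exactly $\lfloor\log_3n\rfloor$ times. The result has at most $n$ entries, so
\begin{equation}
\Omega\ge\frac\xi8\lfloor\log_3n\rfloor\ge\frac{\xi\log n}{18}.
\tag{4.15}
\end{equation}
By (4.12), $|d|\le3\varepsilon|c|/\Omega$. With (4.15), this gives
\[
|f(0)|=\frac{|d|}{n(m-1)}\le\frac{C\rho^2}{\xi}.
\]
Also, Lemma 1 gives $|c|\,\|M-\id\|_\infty\le12(\|u-cM\|_3+\xi)\le C\xi$. Therefore
\[
n|f(0)|\,\|M-\id\|_\infty\le\frac{3\varepsilon|c|}{\Omega}\cdot\frac{C\xi}{|c|}\le C\varepsilon.
\]
Now (4.14) becomes
\[
\|f-f_2\|_\infty\le C(\varepsilon+n\rho^2/\xi),\qquad\|f-f_3\|_\infty\le C(\varepsilon+\rho^2/\xi).
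\]
For (i), take $f_1$ if $\xi\le\rho$, and $f_3$ otherwise. For (ii), take $f_1$ if $\xi\le\sqrt n\,\rho$, and $f_2$ otherwise.

\medskip
It remains to prove (iii). Choose any $g_j^*$ that solve (1.3) together with $f_0$, and put $\delta=(\varepsilon+nm\|f-f_0\|_\infty)/|c|$. Taking $P=U_1$ in the exact equation and in the approximate one, we see that $\Delta_j=g_j-g_j^*$ satisfy $|\sum_j\Delta_j(q_j)|\le\delta$ on $\Gamma_m$. Let
\[
w_j(q)=\Delta_j(q)-\Delta_j(0)+q\sum_{l=1}^m\Delta_l(0).
\]
Then $w_j(0)=0$ and $\sum_jw_j(q_j)=\sum_j\Delta_j(q_j)$. In particular, $|w_j(q)+w_l(1-q)|\le\delta$ for $l\ne j$. Choosing $l\notin\{1,j\}$ gives $\|w_j-w_1\|_\infty\le2\delta$, and hence $\|w_1\|_3\le5\delta$. By Lemma 1, one mapping $b$ satisfies $\|w_j-b\|_\infty\le62\delta$ for all $j$. The mappings $g_j^0=g_j-w_j+b$ have the same sums over $\Gamma_m$ as the $g_j^*$, so they have the required properties.
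\end{proof}

We do not claim that the dependence on $n$ and $m$ in (iii) is best possible.

\section{The functional equation (1.4)}

Solutions of (1.4) cannot be rescaled freely. This restores stability, but only with a square root rate.

\begin{theorem}
Let $n,m\ge3$ and $0<\varepsilon\le1$. If $\varphi$ runs over the $\varepsilon$-solutions of \emph{(1.4)} and $\varphi_0$ over its exact solutions, then
\begin{equation}
\sup_\varphi\inf_{\varphi_0}\|\varphi-\varphi_0\|_\infty\asymp\varepsilon+\sqrt{\frac{\varepsilon}{m\log n}}.
\tag{5.1}
\end{equation}
\end{theorem}

\begin{proof}
Equation (1.4) is (1.3) with $f=\varphi$ and $g_j=\varphi+(n-1)\varphi(0)$. Put $\tau=\sqrt{\varepsilon/(m\log n)}$, so that $\tau<1$.

For the lower bound, let $\varphi$ be the mapping $f$ in (4.2), with $c=1$ and $\beta=\tau/n$. On $\Gamma_m$ we have
\[
\varphi[Q]+m(n-1)\varphi(0)=S(Q)+n(m-1)\beta,
\]
which is the function $G$ of that example. By (4.3), $\varphi$ is an $\varepsilon$-solution of (1.4). Its distance from every affine mapping is at least $\tau/8$. Its distance from every $M+b$ is at least $|\varphi(1)-1|=(n-1)\tau/n$. By Result 3, the left side of (5.1) is at least $\tau/8$.

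Next let $\varphi$ be the mapping $f$ in (4.4), with $c=1$, $r=3$ and $K=\varepsilon/3$. It vanishes at $0$, and all its sums lie in $[1,1+K]$. So it satisfies (1.4) within $(1+K)^2-1\le\varepsilon$. Every solution of (1.4) lies in $\cS$, so (4.5) gives the further lower bound $\varepsilon/18$.

For the upper bound, let $\varphi$ be any $\varepsilon$-solution, and put
\[
c=c(\varphi),\qquad c'=G(U_1)=\varphi(1)+(nm-1)\varphi(0).
\]
The choice $P=U_1$ gives
\begin{equation}
|(c-1)G(Q)|\le\varepsilon\qquad(Q\in\Gamma_m).
\tag{5.2}
\end{equation}
Direct substitution shows that an affine mapping solves (1.4) exactly when its own values of $c$ and $c'$ satisfy $(c-1)c'=0$.

\medskip
Case 1. $|c'|\le1/2$.

Here $|\gamma|\ge1/2$, so (4.8) gives $\|u-c\,\id\|_n\le4\varepsilon$. By (4.13), $\varphi$ is within $48\varepsilon$ of an affine mapping with the same $c$ and $c'$. Adding either of the constants $(1-c)/n$ and $-c'/(nm)$ to this mapping produces an exact solution. By (5.2), one of these constants has modulus at most $\sqrt{\varepsilon/(n^2m)}\le\tau$.

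\medskip
Case 2. $|c'|>1/2$.

Now $|c-1|\le2\varepsilon$ by (5.2), so $|c|\le3$. Theorem 4(ii) provides $f_0\in\cS$ with $c(f_0)=c$ and $\|\varphi-f_0\|_\infty\le C(\varepsilon+\tau)$. If $f_0$ is affine, take $\varphi_0=f_0+(1-c)\,\id$.

Otherwise $f_0=cM+b$ with $c\ne0$, and we take $\varphi_0=M+b$. If $M$ is bounded, then $\|f_0-\varphi_0\|_\infty\le2\varepsilon$. If $M$ is unbounded, so is $G$. Then (5.2) forces $c=1$, and $\varphi_0=f_0$.
\end{proof}

\section{The functional equation (1.1)}

We finish by returning to the original unknowns.

\begin{theorem}
Let $n,m\ge3$, $\lambda\ne0$, $\varepsilon>0$ and $\mu\in\RR$. Let $(h,k_1,\ldots,k_m)$ run over the $\varepsilon$-solutions of \emph{(1.1)} with $h(1)+(n-1)h(0)=\mu$, and let $h_0$ run over the first members of all exact solutions. Then
\begin{gather}
\sup_h\inf_{h_0}\|h-h_0\|_\infty\asymp\varepsilon+\sqrt{\frac{|\mu+\lambda^{-1}|\,\varepsilon}{nm\log n}},
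\tag{6.1}\\
\sup_h\inf_{h_0}\ \sup_{P\in\Gamma_n}\Big|\sumin h(p_i)-\sumin h_0(p_i)\Big|\asymp\Big(1+\frac{\log n}{\log m}\Big)\varepsilon.
\tag{6.2}
\end{gather}
The upper bound in \emph{(6.2)} holds with some $h_0=(aM-\id)/\lambda$, where $a\in\RR$ and $M$ is multiplicative.

If $\mu$ is left free, then for every $K>0$ there is a continuous $\varepsilon$-solution with $\|h-h_0\|_\infty>K$ for all $h_0$. Thus \emph{(1.1)} is not Hyers--Ulam stable.
\end{theorem}

\begin{proof}
Under (1.2), the difference of the two sides of (1.3) is $\lambda$ times the difference of the two sides of (1.1). So the $\varepsilon$-solutions in question correspond bijectively to the $|\lambda|\varepsilon$-solutions of (1.3) with $c(f)=1+\lambda\mu$. Exact solutions correspond to exact solutions, and $f-f_0=\lambda(h-h_0)$. The left sides of (6.1) and (6.2) are therefore
\[
|\lambda|^{-1}\omega_\infty(|\lambda|\varepsilon,\,1+\lambda\mu)\qquad\text{and}\qquad|\lambda|^{-1}\omega_\Sigma(|\lambda|\varepsilon,\,1+\lambda\mu).
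\]
Now (6.1) and (6.2) follow from (1.6) and (1.7), and Theorem 3 gives the stated form of $h_0$. For the last assertion, use the continuous examples of Theorem 2 and let $\mu\to\infty$.
\end{proof}

\end{document}
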